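\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{mypro}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\xN}{x^{(N)}}
\newcommand{\wt}{\widetilde}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Al}{\mathsf{A}}
\newcommand{\VM}{V_{\rm MF}}
\newcommand{\VT}{V_{\rm team}}

\title{\bf An $N^{-4}$ Observation Threshold for $\varepsilon$-Equilibria of Linear-Quadratic Mean Field Stackelberg Games with Controlled Common Noise and Hidden Disturbances}
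\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad This paper studies a scalar linear-quadratic Stackelberg game with one leader, $N$ followers and constant coefficients, whose diffusion terms contain the states, the controls and the followers' state average. Each follower sees only his own noise. The leader sees her own noise and a measurement of her state corrupted by white noise of size $\nu_N$. She commits to a bounded, piecewise constant feedback strategy and selects an $\varepsilon$-Nash equilibrium of the followers. We let $N\to\infty$, then remove the bound, and then let $\varepsilon\to0$. Under nondegeneracy conditions on the coefficients, we prove that if $N^4\nu_N\to0$, and in particular if she sees her state exactly, she obtains the team value, as if she chose the followers' controls herself. Conversely, suppose that the state equations carry hidden additive disturbances of any fixed nonzero size and that the consistency condition is well posed. If $N^4\nu_N\to\infty$, no strategy beats the mean field Stackelberg value of a fully informed leader. If, in addition, she observes the common noise whose coefficient the followers control, and $\nu_N\to0$, the dichotomy is exact: her value is the mean field value when $N^4\nu_N\to\infty$ and the team value when $N^4\nu_N$ is bounded. The two values differ on an open set of coefficients.

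\vspace{2mm}
\noindent{\bf Keywords:}\quad Stackelberg game, mean field game, partial observation, common noise, quadratic covariation, $\varepsilon$-Nash equilibrium

\section{Introduction}

Mean field games, introduced by Lasry and Lions \cite{LL} and by Huang et al.\ \cite{HMC}, replace a large population by a limit in which one agent affects nothing but his own state. The same idea is widely used for Stackelberg games with one leader and many followers. Moon and Ba\c{s}ar \cite{MB} treated the {\it linear-quadratic} (LQ) case, Wang et al.\ \cite{WZZ} gave open-loop and feedback solutions with multiplicative noise, and Bensoussan et al.\ \cite{BHWY} obtained approximation rates for nonlinear models. Bergault et al.\ \cite{BCR} justified the limit for an informed leader, and Djete \cite{Dj} did so for a principal whose agents do not control the diffusion.

Si and Shi \cite{SS} considered an LQ model in which the states, the controls and the followers' state average all enter the diffusion terms, and nobody observes the common noise. Each control is adapted to its owner's Brownian motion. They constructed an $\varepsilon$-Stackelberg-Nash equilibrium from the mean field limit and left partial observation as an open problem. Si et al.\ \cite{SZS} later treated a partially observed model with additive noise.

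Once the leader observes her state, a question comes before any computation of the limiting strategies: is the mean field problem still the right limit? It presumes that a single follower cannot change what the leader does. In the model of \cite{SS} this is in doubt. The state average appears in the volatility of the leader's state, and the average control appears in the volatility of the state average. Two successive covariations of the leader's state therefore contain the average control, which one follower moves by an amount of order $1/N$. We show that a measurement noise of size $\nu$ becomes an error of size $\nu^{1/2}$ in the first covariation and $\nu^{1/4}$ in the second, and that with hidden disturbances no procedure does better. The outcome of the game is decided by comparing $\nu^{1/4}$ with $1/N$.

Several ingredients have a history. Levine and Pesendorfer \cite{LP} and Fudenberg et al.\ \cite{FLP} showed that small players need not be negligible when they are observed perfectly, and that noise makes them so; see Sugaya and Wolitzky \cite{SW} for repeated games. That a control of volatility can be monitored through quadratic variation was used by Fudenberg and Levine \cite{FL} and by Cvitani\'c et al.\ \cite{CPT}. Hern\'andez et al.\ \cite{HHHP} gave an example in which a leader who sees the state and the noise deduces the control of her single follower and reaches the first-best outcome. Sanjari et al.\ \cite{SBB} and Xiang and Shi \cite{XS} studied incentives for many followers whose actions the leader can use directly. Group punishment is due to Holmstr\"om \cite{Ho}, and punishment on a remote tail event to Mirrlees \cite{Mi}. Fourth-root rates are known in the statistics of stochastic volatility \cite{GJ,Hof}, and our second covariation estimator is of the type used by Wang and Mykland \cite{WM}. Our coupling is in the spirit of the asymptotic couplings of Hairer \cite{Ha}. We know of no earlier sharp criterion for the validity of the mean field Stackelberg limit when monitoring passes through the volatility.

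We work with scalar states, constant coefficients, bounded strategies of the leader, and the $\varepsilon$-Nash equilibrium that she prefers. Our contributions are the following.
\begin{itemize}
\item Under nondegeneracy conditions (Assumptions \ref{A3} and \ref{A4}), if $N^4\nu_N\to0$ the leader attains the team value up to any given error, with a control bound independent of $N$. This applies to the state equations of \cite{SS} without modification.
\item If hidden additive disturbances are present and $N^4\nu_N\to\infty$, a unilateral deviation is asymptotically invisible, whatever the strategies. When the consistency condition is well posed, the leader then cannot beat the mean field value. Without these disturbances we prove the same when $N\nu_N\to\infty$.
\item With hidden disturbances, under the same well-posedness and nondegeneracy, and for a leader who also observes the common noise $W$, we identify the limit exactly as $\nu_N\to0$, including the critical case $\nu_N\asymp N^{-4}$.
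\end{itemize}

Section 2 sets up the game. Section 3 introduces the limiting problems and states the main results. Section 4 proves the lower bound, and Section 5 constructs the leader's strategies. Section 6 gives an example, and Section 7 concludes.

\section{Problem formulation}

Fix $T>0$. Let $W,W_0,W_1,W_2,\dots$ and $\beta_0,\beta_1,\beta_2$ be independent scalar Brownian motions on $(\Omega,\mathcal F,\Pb)$, and put $\beta=(\beta_0,\beta_1,\beta_2)$. They generate the augmented filtration $\mathbb F=\{\mathcal F_t\}$. The filtration generated by $(W,W_0,\beta_0,\beta_1)$ is $\mathbb H=\{\mathcal H_t\}$. For a process $f$ we write $\|f\|^2=\E\int_0^T|f|^2dt$. We denote by $L^2_{\mathbb F}$, $L^2_{\mathbb H}$ and $\mathcal U_i$ ($i\ge0$) the processes of finite norm that are progressive for $\mathbb F$, for $\mathbb H$ and for the filtration of $W_i$, respectively. The letter $K$ denotes constants independent of $N$, and subscripts indicate further dependence.

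With $\xN=\frac1N\sum_{j=1}^Nx_j$, the leader's state satisfies
\begin{equation}\label{x0}
\begin{aligned}
dx_0={}&[A_0x_0+B_0u_0+E_0\xN+b_0]dt+[C_0x_0+D_0u_0+F_0\xN+\sigma_0]dW_0\\
&+[\wt C_0x_0+\wt D_0u_0+\wt F_0\xN+\wt\sigma_0]dW+\varsigma_0d\beta_0,\qquad x_0(0)=\xi_0,
\end{aligned}
\end{equation}
and the state of follower $i$, $1\le i\le N$, satisfies
\begin{equation}\label{xi}
\begin{aligned}
dx_i={}&[A_1x_i+B_1u_i+E_1\xN+b_1]dt+[C_1x_i+D_1u_i+F_1\xN+\sigma_1]dW_i\\
&+[\wt C_1x_i+\wt D_1u_i+\wt F_1\xN+\wt\sigma_1]dW+\varsigma_1d\beta_1,\qquad x_i(0)=\xi.
\end{aligned}
\end{equation}
We call $\varsigma_0\beta_0$ and $\varsigma_1\beta_1$ the {\it hidden disturbances}. For $\varsigma_0=\varsigma_1=0$ these are the equations of \cite{SS}. The leader measures her state through
\begin{equation}\label{Y}
dY=x_0\,dt+\nu\,d\beta_2,\qquad Y(0)=0,
\end{equation}
so that $\nu=0$ means exact observation of $x_0$. The costs are
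\begin{align*}
\cJ_0&=\tfrac12\E\Big\{\int_0^T\big[R_0u_0^2+Q_0(x_0-\xN)^2\big]dt+G_0x_0(T)^2\Big\},\\
\cJ_i&=\tfrac12\E\Big\{\int_0^T\big[R_1u_i^2+Q_1\big(x_i-\lambda x_0-(1-\lambda)\xN\big)^2\big]dt+G_1x_i(T)^2\Big\}.
\end{align*}

\begin{assumption}\label{A1}
The coefficients and initial states are real constants, with $R_0,R_1,Q_0>0$, $Q_1,G_0,G_1\ge0$ and $\lambda\in[0,1]$. Only $\nu=\nu_N\in[0,1]$ depends on $N$.
\end{assumption}

This assumption is in force throughout. We write $\cJ_j=\frac12\|\cX_j\|^2$, where the {\it cost vectors}
\begin{gather*}
\cX_0=\big(R_0^{1/2}u_0,\ Q_0^{1/2}(x_0-\xN),\ G_0^{1/2}x_0(T)\big),\\
\cX_i=\big(R_1^{1/2}u_i,\ Q_1^{1/2}(x_i-\lambda x_0-(1-\lambda)\xN),\ G_1^{1/2}x_i(T)\big)
\end{gather*}
belong to the Hilbert space $L^2(\Omega;L^2(0,T)^2\times\mathbb R)$.

As in \cite{SS}, follower $i$ chooses $u_i\in\mathcal U_i$. We call $u=(u_1,\dots,u_N)$ a {\it profile} and denote its average by $u^{(N)}$. For the leader we consider two information patterns,
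\[
O^1=(W_0,Y),\qquad O^2=(W_0,W,Y).
\]

\begin{definition}
A strategy $\gamma\in\mathcal S^k(M)$, $k=1,2$, consists of a finite partition $\{t_j\}$ of $[0,T]$ and Borel functions $\gamma_j$ with $|\gamma_j|\le M$. It prescribes $u_0(t)=\gamma_j(O^k|_{[0,t_j]})$ on $[t_j,t_{j+1})$.
\end{definition}

The partition may be arbitrarily fine and may depend on $N$. For every $\gamma$ and $u$, the system (\ref{x0})--(\ref{Y}) has a unique strong solution, obtained one interval at a time. We write $\cJ_j(\gamma,u)$ for the resulting costs, and $\cJ_j(u_0,u)$ when the leader's control is a fixed process $u_0\in L^2_{\mathbb F}$. Stochastic integrals inside a strategy are understood in the pathwise sense of Karandikar \cite{Ka}: there is one Borel function of a continuous integrator and a c\`adl\`ag integrand that gives the It\^o integral under every semimartingale law.

\begin{definition}
A profile $u$ is an $\varepsilon$-Nash equilibrium for $\gamma$ if $\cJ_i(\gamma,u)\le\cJ_i(\gamma,(u_i',u_{-i}))+\varepsilon$ for all $1\le i\le N$ and $u_i'\in\mathcal U_i$.
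\end{definition}

\begin{prob}
Let $V_N^k(M,\varepsilon)$ be the infimum of $\cJ_0(\gamma,u)$ over $\gamma\in\mathcal S^k(M)$ and over the $\varepsilon$-Nash equilibria $u$ for $\gamma$. Determine
\[
\underline V^k=\lim_{\varepsilon\downarrow0}\lim_{M\uparrow\infty}\liminf_{N\to\infty}V_N^k(M,\varepsilon),\qquad
\overline V^k=\lim_{\varepsilon\downarrow0}\lim_{M\uparrow\infty}\limsup_{N\to\infty}V_N^k(M,\varepsilon).
\]
\end{prob}

The outer limits exist by monotonicity. Their order prevents the leader from using controls that grow with $N$.

\section{Limiting problems and main results}

Put $\bar A_1=A_1+E_1$ and $\bar C_1=\wt C_1+\wt F_1$. For a deterministic $\bar u\in L^2(0,T)$, which stands for the followers' mean control, let
\begin{equation}\label{z}
dz=[\bar A_1z+B_1\bar u+b_1]dt+[\bar C_1z+\wt D_1\bar u+\wt\sigma_1]dW+\varsigma_1d\beta_1,\qquad z(0)=\xi.
\end{equation}
Replacing $\xN$ by $z$ in the equations and costs defines states $\bar x_0,\bar x_i$, cost vectors $\bar\cX_0(u_0,\bar u)$, $\bar\cX_i(u_i;u_0,\bar u)$, and costs $J_0(u_0,\bar u)$, $J_i(u_i;u_0,\bar u)$. The cost vectors are continuous affine functions of their arguments. Hence, for $u_0\in L^2_{\mathbb F}$, the functional $J_i(\cdot\,;u_0,\bar u)$ has a unique minimizer $\cR_i(u_0,\bar u)\in\mathcal U_i$, which is continuous and affine in $(u_0,\bar u)$, and
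\begin{equation}\label{convex}
J_i(u_i;u_0,\bar u)\ge\min J_i(\cdot\,;u_0,\bar u)+\tfrac{R_1}2\|u_i-\cR_i(u_0,\bar u)\|^2 .
\end{equation}
For $u_0\in L^2_{\mathbb H}$, the mean $\Psi(u_0,\bar u)=\E\cR_i(u_0,\bar u)$ does not depend on $i$. Write $\Psi(u_0,\bar u)=\Psi(u_0,0)+\mathcal L\bar u$. The {\it consistency condition} is $\bar u=\Psi(u_0,\bar u)$.

\begin{assumption}\label{A2}
The operator $I-\mathcal L$ is invertible on $L^2(0,T)$.
\end{assumption}

The consistency condition then has a unique solution $\bar u[u_0]$. Define
\[
\VT=\inf_{u_0\in L^2_{\mathbb H},\ \bar u}J_0(u_0,\bar u),\qquad
\VM=\min_{u_0\in L^2_{\mathbb H}}J_0(u_0,\bar u[u_0]),\qquad
\VM^0=\min_{u_0\in\mathcal U_0}J_0(u_0,\bar u[u_0]).
\]
The minima exist because $R_0>0$, and $\VT\le\VM\le\VM^0$. The team value $\VT$, which does not require Assumption \ref{A2}, is what the leader would obtain by dictating the followers' controls. The number $\VM$ is the mean field Stackelberg value of a fully informed leader, and $\VM^0$ is that of a leader with the information of \cite{SS}.

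\begin{assumption}\label{A3}
$F_0\wt D_1\ne0$ and $\lambda Q_1B_0\ne0$.
\end{assumption}

\begin{assumption}\label{A4}
Either $\wt D_0\ne0$, or $\wt C_0=\wt D_0=\wt F_0=0\ne\wt\sigma_0$.
\end{assumption}

Assumption \ref{A3} says that the two volatility links are present and that the leader can affect the followers' costs. Assumption \ref{A4} lets her keep her state exposed to $W$. Both hold in the numerical example of \cite{SS}.

\begin{thm}\label{T1}
Let Assumption \ref{A1} hold and let $k\in\{1,2\}$.

(i) Let Assumption \ref{A2} hold. If $\varsigma_0\varsigma_1\ne0$ and $N^4\nu_N\to\infty$, or if $N\nu_N\to\infty$, then
\[
\VM\le\underline V^k\le\overline V^k\le\VM^0 .
\]

(ii) Let Assumptions \ref{A3} and \ref{A4} hold. If $N^4\nu_N\to0$, then $\underline V^k=\overline V^k=\VT$, for all values of $\varsigma_0,\varsigma_1$, including zero.
\end{thm}

\begin{thm}\label{T2}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold, let $\varsigma_0\varsigma_1\ne0$, and let $\nu_N\to0$. Then
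\[
\underline V^2=\overline V^2=\begin{cases}\VM,&\text{if }N^4\nu_N\to\infty,\\ \VT,&\text{if }\sup_NN^4\nu_N<\infty.\end{cases}
\]
In particular, when $\VT<\VM$, we have $\underline V^2=\VM$ if and only if $N^4\nu_N\to\infty$.
\end{thm}

The proofs occupy Sections 4 and 5. They start from some standard estimates.

\begin{lemma}\label{Lmf}
Let $u_0\in L^2_{\mathbb F}$, $u_j\in\mathcal U_j$ ($1\le j\le N$) and $\bar u$ have norms at most $L$, and put $\hat u_0=\E[u_0|\mathcal H_T]$. Then $\hat u_0\in L^2_{\mathbb H}$, and the following hold.

(i) Each of $\|\xN-z\|$, $\|\cX_0-\bar\cX_0(u_0,\bar u)\|$ and $\|\cX_i-\bar\cX_i(u_i;u_0,\bar u)\|$ is at most $K_L(N^{-1/2}+\|\E u^{(N)}-\bar u\|)$.

(ii) $\cJ_0(u_0,u)\ge J_0(\hat u_0,\E u^{(N)})\ge\VT$.

(iii) $\frac1N\sum_i\|\cR_i(u_0,\bar u)-\cR_i(\hat u_0,\bar u)\|\le KLN^{-1/2}$.
\end{lemma}

\begin{proof}
Averaging (\ref{xi}) gives
\begin{equation}\label{xN}
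d\xN=[\bar A_1\xN+B_1u^{(N)}+b_1]dt+[\bar C_1\xN+\wt D_1u^{(N)}+\wt\sigma_1]dW+\varsigma_1d\beta_1+\frac1N\sum_jS_jdW_j,
\end{equation}
where $S_j=C_1x_j+D_1u_j+F_1\xN+\sigma_1$. The Burkholder--Davis--Gundy (BDG) and Gronwall inequalities give $\frac1N\sum_j\E\sup_tx_j^2\le K_L$. So the last martingale in (\ref{xN}) has second moment at most $K_L/N$. By independence, $\|u^{(N)}-\E u^{(N)}\|^2\le L^2/N$. Gronwall's inequality, applied to $\xN-z$ and then to $x_0-\bar x_0$ and $x_i-\bar x_i$, proves (i).

Conditioning on a subfamily of our Brownian motions preserves adaptedness, commutes with integration against members of the subfamily, and annihilates integrals against the others. Thus $\E[\cX_0|\mathcal H_T]=\bar\cX_0(\hat u_0,\E u^{(N)})$, and Jensen's inequality proves (ii).

The change in $\bar\cX_i$ caused by a change of $u_i$ is a function of $(W,W_i)$. Therefore the first-order condition for $\cR_i(u_0,\bar u)$ is unchanged when $u_0$ is replaced by $\E[u_0|\mathcal H_T\vee\sigma(W_i)]=\hat u_0+u_0^{[i]}$. The $u_0^{[i]}$ are projections of $u_0$ on mutually orthogonal subspaces, so $\sum_i\|u_0^{[i]}\|^2\le L^2$. Since $\cR_i$ is Lipschitz, (iii) follows.
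\end{proof}

\section{$\varepsilon$-Nash equilibria analysis above the threshold}

For $\nu>0$, set $h_N=N^{-2}\nu^{-1/2}$ if $\varsigma_0\varsigma_1\ne0$, and $h_N=N^{-2}\nu^{-2}$ otherwise. Under the hypotheses of Theorem \ref{T1}(i), $h_N\to0$. Let $y[u_0]$ denote the part of $x_0$ due to the leader's control:
\[
dy=(A_0y+B_0u_0)dt+(C_0y+D_0u_0)dW_0+(\wt C_0y+\wt D_0u_0)dW,\qquad y(0)=0.
\]

\begin{mypro}\label{Pinv}
Let $\gamma\in\mathcal S^2(M)$, let $u$ be any profile, and let $u_0$ be the control process generated by $(\gamma,u)$. Let $u'$ be obtained from $u$ by adding $v\in\mathcal U_i$ to $u_i$.

(i) The relative entropy of the law of $O^2$ under $(\gamma,u)$ with respect to its law under $(\gamma,u')$ is at most $Kh_N\|v\|^2$, where $K$ does not depend on $\gamma$, $M$ or $u$.

(ii) If $\|v\|\le L$ and $\max_{j\ge1}\|u_j\|\le L$, then $|\cJ_i(\gamma,u')-\cJ_i(u_0,u')|\le K_{L,M}h_N^{1/8}$.
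\end{mypro}

\begin{proof}
We add a drift $\theta=(\theta_0,\theta_1,\theta_2)$ to $\beta$ that conceals the deviation from the leader.

{\it Step 1: the drift.} Let $x_0,\dots,x_N,Y$ be generated by $(\gamma,u)$. Let $\check x_0,\dots,\check x_N$ solve (\ref{x0})--(\ref{xi}) with the controls $(u_0,u')$ and with $\check\beta=\beta+\int_0^\cdot\theta\,dt$ in place of $\beta$. Put $e=\check x_0-x_0$, $d_j=\check x_j-x_j$, $r=\frac1N\sum_jd_j$ and $v_j=v\one_{\{j=i\}}$. These differences start from zero and satisfy
\begin{align*}
dd_j&=[A_1d_j+E_1r+B_1v_j+\varsigma_1\theta_1]dt+[C_1d_j+F_1r+D_1v_j]dW_j+[\wt C_1d_j+\wt F_1r+\wt D_1v_j]dW,\\
de&=[A_0e+E_0r+\varsigma_0\theta_0]dt+[C_0e+F_0r]dW_0+[\wt C_0e+\wt F_0r]dW.
\end{align*}
We choose
\[
\varsigma_1\theta_1=-\omega r,\qquad\varsigma_0\theta_0=-\omega^2e,\qquad\theta_2=-e/\nu,
\]
with $\omega=\nu^{-1/2}$ if $\varsigma_0\varsigma_1\ne0$, and with $\omega=0$, $\theta_0=\theta_1=0$ otherwise. This makes the differences the solution of a closed linear system that does not involve $\beta$. Hence $\theta$ is independent of $\beta$.

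Since $Nr^2\le\sum_jd_j^2$, It\^o's formula gives
\[
\frac d{dt}\E\sum_jd_j^2\le K\E\Big[\sum_jd_j^2+v^2\Big]-2\omega N\E r^2,
\]
so $\sup_t\E\sum_jd_j^2\le K\|v\|^2$. Next,
\[
dr=\Big[(\bar A_1-\omega)r+\frac{B_1v}N\Big]dt+\Big[\bar C_1r+\frac{\wt D_1v}N\Big]dW+\frac1N\sum_j[C_1d_j+F_1r+D_1v_j]dW_j .
\]
Therefore
\[
\frac d{dt}\E r^2\le(K-2\omega)\E r^2+\frac K{N^2}\E\Big[\sum_jd_j^2+v^2\Big],\qquad
\frac d{dt}\E e^2\le(K-2\omega^2)\E e^2+K\E r^2 .
\]
By Gronwall's inequality, with $K$ independent of $\omega\ge0$,
\begin{equation}\label{re}
(1+\omega)\|r\|^2\le KN^{-2}\|v\|^2,\qquad(1+\omega^2)\|e\|^2\le K\|r\|^2 .
\end{equation}
If $\omega=\nu^{-1/2}$, then $\|\theta\|^2\le K(\omega^2\|r\|^2+\omega^4\|e\|^2)\le K\omega N^{-2}\|v\|^2$. If $\omega=0$, then $\|\theta\|^2=\nu^{-2}\|e\|^2$. In both cases $\|\theta\|^2\le Kh_N\|v\|^2$.

{\it Step 2: change of measure.} Let $d\Qb=\exp(-\int_0^T\theta\cdot d\beta-\frac12\int_0^T|\theta|^2dt)\,d\Pb$. This is a probability measure because $\theta$ is independent of $\beta$. Under $\Qb$, the process $(W,W_0,\dots,W_N,\check\beta)$ is a Brownian motion. The choice of $\theta_2$ gives
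\[
\check x_0\,dt+\nu\,d\check\beta_2=dY .
\]
Thus $(\check x_0,\dots,\check x_N,Y,u_0)$ solves the closed-loop system of $(\gamma,u')$ driven by $\check\beta$, and has its law under $\Qb$. The entropy of $\Pb$ relative to $\Qb$ is $\frac12\|\theta\|^2$, which proves (i). By Pinsker's inequality, $\|\Pb-\Qb\|_{TV}\le K_Lh_N^{1/2}$ under the hypotheses of (ii).

{\it Step 3: the costs.} Both costs in (ii) are at most $K_{L,M}$, so we may assume $h_N\le1$. For any control of the leader, the tracking error of follower $i$ equals $\zeta-\lambda y$, where $\zeta=x_i-\lambda(x_0-y)-(1-\lambda)\xN$ does not depend on that control. The only part of $\cJ_i$ that depends on it is the expectation of
\[
\Gamma(\zeta,y)=\frac{Q_1}2\int_0^T(\lambda^2y^2-2\lambda y\zeta)\,dt .
\]
Let $y=y[u_0]$. Let $\zeta'$ correspond to the profile $u'$ and the noise $\beta$, and $\check\zeta$ to $u'$ and $\check\beta$. By Step 2,
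\[
\cJ_i(\gamma,u')-\cJ_i(u_0,u')=\E_\Qb\Gamma(\check\zeta,y)-\E\Gamma(\zeta',y).
\]
The two systems defining $\check\zeta$ and $\zeta'$ differ only by the drifts $\varsigma_0\theta_0$ and $\varsigma_1\theta_1$. Hence $\|\check\zeta-\zeta'\|\le K\|\theta\|$ and $\E|\Gamma(\check\zeta,y)-\Gamma(\zeta',y)|\le K_{L,M}h_N^{1/2}$.

Under both $\Pb$ and $\Qb$, the process $y$ has fourth moments bounded by $KM^4$, and $\int_0^T\check\zeta^2dt$ has mean at most $K_L$. So $\Gamma(\check\zeta,y)$ is bounded in $L^{4/3}(\Pb+\Qb)$. H\"older's inequality gives $|(\E_\Qb-\E)\Gamma(\check\zeta,y)|\le K_{L,M}\|\Pb-\Qb\|_{TV}^{1/4}$, and (ii) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(i)]
Fix $M$ and $\varepsilon\le1$. Let $u$ be an $\varepsilon$-Nash equilibrium for $\gamma\in\mathcal S^2(M)$, with realized control $u_0$. For the lower bound we may assume $\cJ_0(\gamma,u)\le\VM$.

We first bound the followers' controls. Since $Q_0>0$, we have $\|x_0-\xN\|\le K$. Substituting $\xN=x_0-(x_0-\xN)$ in (\ref{x0}) gives $\|x_0\|+\|\xN\|\le K_M$. If follower $i$ switches to the zero control, then by (\ref{re}) with $\omega=0$ the average changes by at most $K\|u_i\|/N$ in norm, and the leader's control is still bounded by $M$. Hence
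\[
\tfrac{R_1}2\|u_i\|^2\le\cJ_i(\gamma,u)\le1+K_M+KN^{-2}\|u_i\|^2 ,
\]
so $\max_i\|u_i\|\le K_M$ for large $N$.

Put $\bar u=\E u^{(N)}$ and consider the deviation to $\cR_i(u_0,\bar u)$, whose norm is at most $K_M$. Proposition \ref{Pinv}(ii) and Lemma \ref{Lmf}(i) yield
\[
J_i(u_i;u_0,\bar u)\le\min J_i(\cdot\,;u_0,\bar u)+\varepsilon+o(1),
\]
uniformly in $i$, $\gamma$ and $u$. Apply (\ref{convex}), take expectations of the controls, average over $i$, and use Lemma \ref{Lmf}(iii). This gives $\|\bar u-\Psi(\hat u_0,\bar u)\|\le(2\varepsilon/R_1)^{1/2}+o(1)$. By Assumption \ref{A2}, $\|\bar u-\bar u[\hat u_0]\|\le K\sqrt\varepsilon+o(1)$, with $K$ independent of $M$. Since $J_0^{1/2}$ is Lipschitz, Lemma \ref{Lmf}(ii) gives
\[
\cJ_0(\gamma,u)^{1/2}\ge J_0(\hat u_0,\bar u)^{1/2}\ge\VM^{1/2}-K\sqrt\varepsilon-o(1).
\]
Thus $\underline V^1\ge\underline V^2\ge\VM$.

For the upper bound, take a bounded piecewise constant $u_0\in\mathcal U_0$, regarded as a strategy that ignores $Y$, and let $u_i=\cR_i(u_0,\bar u[u_0])$. Deviations of large norm are unprofitable because $R_1>0$. By Lemma \ref{Lmf}(i), the remaining deviations gain $o(1)$, and $\cJ_0\to J_0(u_0,\bar u[u_0])$. Such controls are dense in $\mathcal U_0$, so $\overline V^2\le\overline V^1\le\VM^0$.
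\end{proof}

\begin{remark}
The threshold is caused by the diffusion terms. If $F_0=\wt F_0=0\ne\varsigma_0$, take $\varsigma_0\theta_0=-E_0r$ and $\theta_1=\theta_2=0$ in Step 1. If $C_1=D_1=F_1=\wt D_1=0\ne\varsigma_1$, take $\varsigma_1\theta_1=-B_1v/N$ and $\theta_0=\theta_2=0$. In both cases $e\equiv0$ and $\|\theta\|^2\le KN^{-2}\|v\|^2$. Under Assumption \ref{A2}, the conclusion of Theorem \ref{T1}(i) then holds even with exact observation.
\end{remark}

\section{Feedback strategies of the leader}

In this section Assumption \ref{A3} holds and $\nu_N\to0$. Given an integer $m\ge4$, put $s_l=lT/m$ and $I_l=[s_{l-1},s_l)$. Let $\delta=\delta_N$ be the smallest number of the form $T/(mj)$, $j\in\mathbb N$, that is at least $\max(\nu^{1/2},N^{-3})$. For large $N$,
\begin{equation}\label{delta}
\nu\le\delta^2,\qquad\delta\le2\max(\nu^{1/2},N^{-3}).
\end{equation}
Put $t_k=k\delta$ and $\Delta_kU=U(t_{k+1})-U(t_k)$. The symbols $O_P$ and $o_P$ denote boundedness and convergence to zero in probability as $N\to\infty$.

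\subsection{Estimation of two successive covariations}

For an It\^o process $U$, let $\mathsf c(U)$ be the square of its drift plus the density of its quadratic variation. Consider It\^o processes $x,X,U$, depending on $N$, with deterministic initial values and
\[
dY=x\,dt+\nu\,d\beta_2,\qquad d\langle x,W_0\rangle=(C_0x+F_0X+\kappa)dt
\]
for some progressive $\kappa$. The main example is $x=x_0$, $X=\xN$, $\kappa=D_0u_0+\sigma_0$. From $(W_0,Y,\kappa)$ we compute
\begin{equation}\label{filters}
\begin{gathered}
d\hat x=\delta^{-2}(dY-\hat x\,dt),\quad\hat x(0)=x(0),\qquad dw=-\delta^{-2}w\,dt+dW_0,\quad w(0)=0,\\
Z_0=X(0),\qquad Z_k=\frac1{F_0\delta}\int_{t_{k-1}}^{t_k}\big[2w\,d\hat x-(C_0\hat x+\kappa)dt\big].
\end{gathered}
\end{equation}
On $[t_k,t_{k+1})$ we set $\tilde x(t)=\hat x(t_k)$ and $Z(t)=Z_k$.

\begin{lemma}\label{Lest}
Let $0\le\nu\le\delta^2$. Suppose that, for a number $\iota=\iota_N\in[0,1]$, a continuous adapted $\Lambda$ and a progressive $f$,
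\[
\mathsf c(x)+\mathsf c(U)\le\Lambda,\qquad\mathsf c(X)\le\Lambda+\iota^2f^2,\qquad\sup_t\Lambda+\int_0^Tf^2dt=O_P(1).
\]

(i) We have $\sum_k|Z_{k+2}-Z_k|^2=O_P(1)$ and
\[
\sum_k|x(t_k)-\hat x(t_k)|^2+\int_0^T\big(|x-\tilde x|^2+|X-Z|^2\big)dt=O_P(\delta).
\]

(ii) Let $H_k$ be $\mathcal F_{t_k}$-measurable and bounded uniformly in $k$ and $N$, and let $H=H_k$ on $[t_k,t_{k+1})$. For $l<m$,
\[
\sum_{t_k\in I_l}H_k(Z_{k+2}-Z_k)\Delta_kU=\int_{I_l}H\,d\langle X,U\rangle+O_P(\delta^{1/2}+\iota\delta^{1/4}).
\]
\end{lemma}

\begin{proof}
Stop $x,X,U$ when $\Lambda+\int_0^\cdot f^2dt$ reaches a large constant. After that time set $f=0$ and $\kappa=-C_0x-F_0X$, and define $Y$ from the stopped $x$. This changes the quantities in the lemma only on an event of arbitrarily small probability. So we may assume that $\Lambda$ and $\int_0^Tf^2dt$ are bounded by a constant, and estimate moments.

(i) The error $e=x-\hat x$ satisfies $de=-\delta^{-2}e\,dt+dx-\delta^{-2}\nu\,d\beta_2$ with $e(0)=0$. Variation of constants and the BDG inequality give $\|e(t)\|_{L^p}+\|w(t)\|_{L^p}\le K_p\delta$ for every $p<\infty$. It\^o's formula for $we$ yields
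\[
2w\,d\hat x=d\langle x,W_0\rangle-d(we)+w\,dx+e\,dW_0+\delta^{-2}\nu w\,d\beta_2 .
\]
Consequently
\begin{equation}\label{Zk}
Z_k=\frac1\delta\int_{t_{k-1}}^{t_k}X\,dt+\mu_k+\rho_k,\qquad\E[\mu_k|\mathcal F_{t_{k-1}}]=0,\quad\|\mu_k\|_{L^4}\le K\delta^{1/2},\quad\|\rho_k\|_{L^2}\le K\delta .
\end{equation}
Here $\mu_k$ collects the stochastic integrals, and $\rho_k$ collects the increment of $we$, the drift part of $w\,dx$, and the term $C_0e\,dt$. It follows that, for $t\in[t_{k-1},t_{k+1}]\cap[0,T]$,
\begin{equation}\label{XZ}
\E|X(t)-Z_k|^2\le K\Big(\delta+\E\int_{t_{k-1}}^{t_{k+1}}f^2ds\Big),
\end{equation}
with $f=0$ outside $[0,T]$. The right side has a bounded sum over $k$. Together with the bound on $e$, this proves (i).

(ii) Decompose $Z_{k+2}-Z_k=\Delta_kX+\alpha_k+\alpha_k'+\alpha_k''$, where $\alpha_k=X(t_k)-Z_k$ and, by (\ref{Zk}),
\[
\alpha_k'+\alpha_k''=\int_{t_{k+1}}^{t_{k+2}}\frac{t_{k+2}-t}\delta\,dX+\mu_{k+2}+\rho_{k+2}.
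\]
We let $\alpha_k'$ be $\mu_{k+2}$ plus the martingale part of the integral. Then $\E\sum_k\alpha_k^2\le K$ by (\ref{XZ}), and $\E\sum_k(\alpha_k'')^2\le K\delta$. Let $U^*=\max_k\sup_{[t_k,t_{k+1}]}|U-U(t_k)|$. By the BDG inequality $\E(U^*)^4\le K\delta$, so $\E(U^*)^2\le K\delta^{1/2}$. We treat the four terms in turn.

Since $H_k\alpha_k$ is $\mathcal F_{t_k}$-measurable and $\mathsf c(U)$ is bounded, $\E|\sum_kH_k\alpha_k\Delta_kU|^2\le K\delta\,\E\sum_k\alpha_k^2\le K\delta$.

By the Cauchy--Schwarz inequality, $\E\sum_k|H_k\alpha_k''\Delta_kU|\le K\delta^{1/2}$.

The variable $H_k\alpha_k'\Delta_kU$ is $\mathcal F_{t_{k+2}}$-measurable and has mean zero given $\mathcal F_{t_{k+1}}$. These variables are thus orthogonal, and
\[
\E\Big|\sum_kH_k\alpha_k'\Delta_kU\Big|^2\le K\sum_k\E\Big[(\Delta_kU)^2\Big(\mu_{k+2}^2+\delta+\iota^2\int_{t_{k+1}}^{t_{k+2}}f^2dt\Big)\Big]\le K(\delta+\iota^2\delta^{1/2}).
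\]

Finally, put $X^\sharp=X-X(t_k)$ and $U^\sharp=U-U(t_k)$ on $[t_k,t_{k+1})$. Then
\[
\sum_{t_k\in I_l}H_k\Delta_kX\Delta_kU=\int_{I_l}H\,d\langle X,U\rangle+\int_{I_l}HX^\sharp dU+\int_{I_l}HU^\sharp dX .
\]
We have $\|X^\sharp\|^2+\|U^\sharp\|^2\le K\delta$. So the second moments of the last two integrals are at most $K\delta$ and $K\delta+K\iota^2\E(U^*)^2$, respectively. This proves (ii).
\end{proof}

\subsection{Attaining the mean field value}

\begin{mypro}\label{PMF}
Under the hypotheses of Theorem \ref{T2}, if $N^4\nu_N\to\infty$ then $\overline V^2\le\VM$.
\end{mypro}

\begin{proof}
Consider a control $u_0^*$ that, on each $I_l$, is a bounded continuous function of finitely many integrals $\int_0^s(W,W_0,\beta_0,\beta_1)\,dt$ with $s\le s_{l-1}$. As $m$ varies, such controls are dense in $L^2_{\mathbb H}$. Let $\bar u=\bar u[u_0^*]$ and $u_i=\cR_i(u_0^*,\bar u)$.

The leader computes (\ref{filters}) for $(x,X)=(x_0,\xN)$. She defines $\hat\beta_1$ by solving the integral form of (\ref{z}) for $\beta_1$, with $Z$ in place of $z$. She defines $\hat\beta_0$ in the same way from (\ref{x0}), with $(\tilde x,Z)$ in place of $(x_0,\xN)$. Her strategy $\gamma$ is the formula for $u_0^*$ with $(\hat\beta_0,\hat\beta_1)$ in place of $(\beta_0,\beta_1)$. It belongs to $\mathcal S^2(M)$ for some $M$ independent of $N$.

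Lemma \ref{Lest}(i) applies with $\Lambda=K(1+x_0^2+\frac1N\sum_jx_j^2)$, $\iota=1$ and $f^2=\frac KN\sum_ju_j^2$. Together with Lemma \ref{Lmf}(i), it shows that $(\hat\beta_0,\hat\beta_1)\to(\beta_0,\beta_1)$ in $L^2(0,T)$, in probability. By bounded convergence the realized control tends to $u_0^*$ in norm, and so $\cJ_0(\gamma,u)\to J_0(u_0^*,\bar u)$.

By Proposition \ref{Pinv}(ii) and Lemma \ref{Lmf}(i), $\cJ_i(\gamma,(u_i',u_{-i}))=J_i(u_i';u_0^*,\bar u)+o(1)$, uniformly in $i$ and over bounded sets of $u_i'$. Deviations of large norm are unprofitable. Hence $u$ is an $o(1)$-Nash equilibrium for $\gamma$. The result follows by density.
\end{proof}

\subsection{A baseline strategy and an alarm}

Fix a continuous function $\bar u$, which the leader will ask every follower to play. Minimizing $J_0(\cdot\,,\bar u)$ over $L^2_{\mathbb H}$ is a standard LQ problem with state $(\bar x_0,z)$, nonnegative state weights and $R_0>0$. Its solution is $u_0^*=\phi(t,\bar x_0^*,z)$, where $\bar x_0^*$ is the optimal state and $\phi$ is affine in the state with continuous coefficients \cite[Chapter 6]{YZ}.

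For $\varrho\ge1$, let $\phi^\varrho$ be $\phi$ truncated to $[-\varrho,\varrho]$. The {\it baseline strategy} computes (\ref{filters}) for $(x,X)=(x_0,\xN)$. On $[t_k,t_{k+1})$ it plays either $\phi^\varrho(t_k,\hat x(t_k),Z_k)$ or this number plus $1/\varrho$, whichever gives the larger modulus to
\[
\hat S_k=\wt C_0\hat x(t_k)+\wt D_0u_0(t_k)+\wt F_0Z_k+\wt\sigma_0 ,
\]
with the first choice in case of a tie. It belongs to $\mathcal S^1(\varrho+1)$. Under Assumption \ref{A4}, $|\hat S_k|$ is at least the positive constant $|\wt D_0|/(2\varrho)$ in the first alternative, and equals $|\wt\sigma_0|$ in the second.

In the rest of this subsection the leader uses the baseline strategy, follower $i$ plays $\bar u+v$, and the others play $\bar u$. The realized control is denoted by $u_0^b$. All limits are taken along arbitrary sequences $(i_N,v_N)$ with $\|v_N\|$ bounded, so they are uniform in $i$ and over bounded sets of $v$. By (\ref{xN}), Lemma \ref{Lest} applies to $x=U=x_0$ and $X=\xN$, with
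\begin{equation}\label{tame}
\Lambda=K_\varrho\Big(1+x_0^2+\frac1N\sum_jx_j^2\Big),\qquad\iota=\frac1N,\qquad f=Kv .
\end{equation}

\begin{lemma}\label{Lbase}
For every $\eta>0$ there is $\varrho$, independent of $m$, such that $\|u_0^b-u_0^*\|\le\eta+o(1)$.
\end{lemma}

\begin{proof}
By Lemma \ref{Lest}(i) and bounded convergence, $\|u_0^b-\phi^\varrho(\cdot,x_0,\xN)\|\le\sqrt T/\varrho+o(1)$. Moreover,
\[
|\phi^\varrho(t,x_0,\xN)-u_0^*|\le K(|x_0-\bar x_0^*|+|\xN-z|)+(|u_0^*|-\varrho)^+,
\]
with $K$ independent of $\varrho$, and $\|\xN-z\|\to0$ by Lemma \ref{Lmf}(i). Gronwall's inequality for $x_0-\bar x_0^*$ gives $\|u_0^b-u_0^*\|\le K(\varrho^{-1}+\|(|u_0^*|-\varrho)^+\|)+o(1)$.
\end{proof}

Put $a_l=\int_{I_l}v\,dt$. The next lemma provides an alarm that costs little when nobody deviates and reacts strongly when some $a_l$ is not small.

\begin{lemma}\label{Lalarm}
Suppose that one of the following holds:

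(a) $k=1$, Assumption \ref{A4} holds, and $N^4\nu_N\to0$;

(b) $k=2$ and $\sup_NN^4\nu_N<\infty$.

\noindent Fix $\varrho$ and $m$. For all $\eta'>0$ and $q\ge1$ there are a number $M\ge q$, independent of $N$, and events $\Al=\Al_N$, defined by a fixed Borel condition on $O^k|_{[0,s_{m-1}]}$ for each $N$, such that
\begin{align}
M^2\Pb(\Al)&\le\eta'+o(1)\quad\text{if }v=0,\label{al1}\\
M^2\Pb(\Al)&\ge q\,\Pb(|a_l|>\eta')-o(1)\quad\text{for }1\le l\le m-3.\label{al2}
\end{align}
\end{lemma}

\begin{proof}
{\it Case (a).} For $l\le m-3$ the leader computes
\[
\Theta_l=\sum_{t_j\in I_l}\frac{(Z_{j+2}-Z_j)\Delta_j\hat x}{\hat S_j}-\int_{I_l}(\bar C_1Z+\wt D_1\bar u+\wt\sigma_1)\,dt .
\]
By Lemma \ref{Lest}(i) and the Cauchy--Schwarz inequality, replacing $\Delta_j\hat x$ by $\Delta_jx_0$ changes the sum by $O_P(\delta^{1/2})$. The only Brownian motion shared by (\ref{x0}) and (\ref{xN}) is $W$. So $d\langle\xN,x_0\rangle=\wt S_0\wt S_1dt$, where
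\[
\wt S_0=\wt C_0x_0+\wt D_0u_0^b+\wt F_0\xN+\wt\sigma_0,\qquad\wt S_1=\bar C_1\xN+\wt D_1(\bar u+v/N)+\wt\sigma_1 .
\]
Take $H_j=1/\hat S_j$. Then $H\wt S_0-1=H[\wt C_0(x_0-\tilde x)+\wt F_0(\xN-Z)]$ has $L^2(0,T)$ norm $O_P(\delta^{1/2})$, while that of $\wt S_1$ is $O_P(1)$. Lemma \ref{Lest} and (\ref{tame}) now give
\[
\hat a_l:=N\Theta_l/\wt D_1=a_l+O_P(N\delta^{1/2}+\delta^{1/4})=a_l+o_P(1),
\]
because $N\delta^{1/2}\to0$ by (\ref{delta}). Take $\Al=\{\max_{l\le m-3}|\hat a_l|>\eta'/2\}$ and $M=q$.

{\it Case (b).} Here $\delta=O(N^{-2})$, and the estimation error need not vanish. We make it Gaussian and test far in its tail.

Let $(x^\circ,z^\circ)$ solve the equations of $(\bar x_0,z)$ with the controls $(u_0^b,\bar u)$ and with $\varsigma_0,\varsigma_1$ replaced by zero. The leader can compute these processes from $O^2$. The residuals $x=x_0-x^\circ$ and $X=\xN-z^\circ$ start from zero and satisfy
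\begin{align*}
dx&=(A_0x+E_0X)dt+(C_0x+F_0X)dW_0+(\wt C_0x+\wt F_0X)dW+\varsigma_0d\beta_0,\\
dX&=\bar A_1X\,dt+\bar C_1X\,dW+\varsigma_1d\beta_1+\frac vN(B_1dt+\wt D_1dW)+\frac1N\sum_jS_jdW_j .
\end{align*}
She observes $dY-x^\circ dt=x\,dt+\nu\,d\beta_2$. She applies (\ref{filters}) to this observation with $\kappa=0$, and with the resulting $Z_j$ she forms
\[
\Theta_l=\sum_{t_j\in I_l}(Z_{j+2}-Z_j)\Delta_jW-\bar C_1\int_{I_l}Z\,dt,\qquad\hat a_l=N\Theta_l/\wt D_1 .
\]
This statistic is linear in the residual observation. Split the residual system into the part forced by $(\varsigma_0\beta_0,\varsigma_1\beta_1,\nu\beta_2)$ and the part forced by the last two terms of $dX$. Write $\Theta_l=\Theta_l'+\Theta_l''$ accordingly.

The second part has no observation noise. After multiplication by $\sqrt N$, the suprema of its two components are bounded in $L^2$. It then satisfies the hypotheses of Lemma \ref{Lest} with $U=W$, $\iota=N^{-1/2}$ and $f=Kv$. Hence
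\[
\Theta_l''=\frac{\wt D_1a_l}N+N^{-1/2}O_P(\delta^{1/2}+N^{-1/2}\delta^{1/4})=\frac{\wt D_1a_l+o_P(1)}N .
\]
For the first part, Lemma \ref{Lest} with $\iota=0$ gives $\Theta_l'=O_P(\delta^{1/2})$. So $\chi_l:=N\Theta_l'/\wt D_1$ is $O_P(1)$, and
\[
\hat a_l=a_l+\chi_l+o_P(1).
\]

For large $N$, the variable $\chi_l$ is a function of $(W,W_0,\beta)$ on $[0,s_{m-2}]$. It does not depend on $v$, and it is linear in $\beta$. Replacing $\beta$ by $n^{-1/2}$ times a sum of $n$ independent copies shows that its law given $(W,W_0)$ is strictly stable of index two. That law is therefore $\mathcal N(0,\tau_l^2)$, where $\tau_l$ is a function of $(W,W_0)|_{[0,s_{m-2}]}$ and is known to the leader. Since $\chi_l=O_P(1)$, we have $\tau_l=O_P(1)$. Choose $\tau>0$ such that $\Pb(\tau_l\le\tau)\ge\frac12$ for all $l\le m-3$ and all large $N$.

Let $\chi$ be the increment of $W_0$ over $I_{m-1}$, normalized to unit variance. For $c>0$ define
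\[
\Al=\bigcup_{l\le m-3}\Big\{\tau_l\le\tau,\ \big|\hat a_l+(\tau^2-\tau_l^2)^{1/2}\chi\big|>c\Big\},\qquad p(a)=\Pb(|a+\tau\chi|>c).
\]
On $\{\tau_l\le\tau\}$, given $(\tau_l,a_l)$, the variable $\chi_l+(\tau^2-\tau_l^2)^{1/2}\chi$ has the law $\mathcal N(0,\tau^2)$. Its density is bounded, so the term $o_P(1)$ changes probabilities by $o(1)$. Moreover, $\tau_l$ is independent of $a_l$, and $p$ increases with $|a|$. Thus
\[
\Pb(\Al)\le m\,p(0)+o(1)\ \text{ if }v=0,\qquad\Pb(\Al)\ge\tfrac12p(\eta')\Pb(|a_l|>\eta')-o(1).
\]
Take $M^2=\eta'/(m\,p(0))$, which gives (\ref{al1}). As $c\to\infty$, we have $p(0)\to0$ and $p(\eta')/p(0)\to\infty$. So $M\ge q$ and (\ref{al2}) hold for a large fixed $c$.
\end{proof}

\subsection{Attaining the team value}

\begin{mypro}\label{Pteam}
In each case of Lemma \ref{Lalarm}, for every $\varepsilon>0$ there is $M$ such that $V_N^k(M,\varepsilon)\le\VT+\varepsilon$ for all large $N$.
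\end{mypro}

\begin{proof}
By density, choose a continuous $\bar u$ with $J_0(u_0^*,\bar u)\le\VT+\varepsilon/2$. In this proof $K$ may depend on $\bar u$, but not on the parameters $\eta,\eta',\varrho,m,q,M$. Put $\cX^*=\bar\cX_i(\bar u;u_0^*,\bar u)$. By the Riesz theorem there is $g\in\mathcal U_i$ with
\begin{equation}\label{g}
\big\langle\cX^*,\bar\cX_i(\bar u+v;u_0^*,\bar u)-\cX^*\big\rangle=\E\int_0^Tgv\,dt,\qquad v\in\mathcal U_i .
\end{equation}
The law of $(\cX^*,g)$ depends on neither $i$ nor $N$.

{\it Step 1: the strategy.} Let $\eta\in(0,1)$ and take $\varrho$ from Lemma \ref{Lbase}. Let $g_l$ be the time average of $g$ over $I_l$. Choose $m$ with $\|g-\sum_{l\le m-3}g_l\one_{I_l}\|\le\eta$. Then choose $\eta'\in(0,\eta^2]$ so small that, for every event $\mathsf B$ with $\Pb(\mathsf B)\le2\eta'$ and every $l$,
\begin{equation}\label{ui}
\|\one_{\mathsf B}\cX^*\|\le\eta,\qquad\eta'\E|g_l|+\|\one_{\mathsf B}g_l\|_{L^2}\le\eta/m .
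\end{equation}
Let $q\ge\varrho+1$, to be fixed in Step 3, and take $M$ and $\Al$ from Lemma \ref{Lalarm}. The strategy $\gamma\in\mathcal S^k(M)$ follows the baseline, except that it plays the constant $M$ on $I_m$ if $\Al$ occurs. Its realized control is
\[
u_0=u_0^b+\one_\Al\one_{I_m}(M-u_0^b).
\]
We show that $u=(\bar u,\dots,\bar u)$ is an approximate equilibrium for $\gamma$.

{\it Step 2: no deviation.} If $v=0$, then $\|u_0-u_0^b\|^2\le4TM^2\Pb(\Al)\le4T\eta^2+o(1)$ by (\ref{al1}). Lemmas \ref{Lbase} and \ref{Lmf}(i) give
\begin{equation}\label{onpath}
\cJ_0(\gamma,u)\le\VT+\frac\varepsilon2+K\eta+o(1),\qquad\cJ_i(\gamma,u)\le\tfrac12\|\cX^*\|^2+K\eta+o(1).
\end{equation}

{\it Step 3: a profitable deviation rarely sets off the alarm.} Suppose that playing $\bar u+v$ lowers the cost of follower $i$. Let $\cX_i$ and $\cX_i^b$ be his cost vectors under $\gamma$ and under the baseline. By (\ref{onpath}), $\|\cX_i\|\le K$, and hence $\|v\|\le K$. Lemmas \ref{Lbase} and \ref{Lmf}(i) then give
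\begin{equation}\label{Xb}
\|\cX_i^b-\bar\cX_i(\bar u+v;u_0^*,\bar u)\|\le K\eta+o(1).
\end{equation}
In particular $\|\cX_i-\cX_i^b\|\le K$ for large $N$. This difference vanishes outside $\Al$, and its middle component is
\[
-\lambda Q_1^{1/2}\big(M\one_\Al\,y[\one_{I_m}]-y[\one_\Al\one_{I_m}u_0^b]\big).
\]
The last term has norm at most $K\|u_0^b\|\le K$. The process $y[\one_{I_m}]$ is independent of $\Al$, and it is nonzero because $B_0\ne0$. Since $\lambda Q_1\ne0$, we obtain $M^2\Pb(\Al)\le K_m$, with $K_m$ independent of $q$ and $M$.

Fix $q\ge K_m/\eta'$. Since $M^2\ge q$, we get $\Pb(\Al)\le\eta'$. By (\ref{al2}), $\Pb(|a_l|>\eta')\le2\eta'$ for all $l\le m-3$ and large $N$.

{\it Step 4: such a deviation gains little.} By the choice of $m$ and (\ref{ui}),
\[
\Big|\E\int_0^Tgv\,dt\Big|\le\eta\|v\|+\sum_{l\le m-3}\Big(\eta'\E|g_l|+\|g_l\one_{\{|a_l|>\eta'\}}\|_{L^2}\|a_l\|_{L^2}\Big)\le K\eta .
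\]
Also $|\langle\cX^*,\cX_i-\cX_i^b\rangle|\le K\|\one_\Al\cX^*\|\le K\eta$. Convexity, (\ref{g}) and (\ref{Xb}) now yield
\[
\tfrac12\|\cX_i\|^2\ge\tfrac12\|\cX^*\|^2+\langle\cX^*,\cX_i^b-\cX^*\rangle+\langle\cX^*,\cX_i-\cX_i^b\rangle\ge\tfrac12\|\cX^*\|^2-K\eta-o(1).
\]
Comparing with (\ref{onpath}), no deviation gains more than $K\eta+o(1)$. It remains to take $\eta$ small enough that $K\eta<\varepsilon/2$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{T1}(ii) and \ref{T2}]
Lemma \ref{Lmf}(ii) gives $V_N^1\ge V_N^2\ge\VT$ for all $N$, $M$ and $\varepsilon$. So Proposition \ref{Pteam} proves Theorem \ref{T1}(ii) and the second case of Theorem \ref{T2}. The first case follows from Theorem \ref{T1}(i) and Proposition \ref{PMF}. If $N^4\nu_N$ does not tend to infinity, it is bounded along a subsequence. Applying Proposition \ref{Pteam} along that subsequence gives $\underline V^2=\VT$.
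\end{proof}

\section{An example}

We show that the two limits are different. Take
\[
B_0=F_0=\wt\sigma_0=\wt D_1=\sigma_1=\lambda=Q_0=Q_1=R_0=R_1=1,
\]
let $T,\varsigma_0,\varsigma_1$ be arbitrary, and set the other coefficients and the initial states to zero. Then
\[
dx_0=u_0\,dt+\xN dW_0+dW+\varsigma_0d\beta_0,\qquad dx_i=u_i\,dW+dW_i+\varsigma_1d\beta_1 .
\]
Each follower chooses his exposure to the common noise. Assumptions \ref{A1}, \ref{A3} and \ref{A4} hold. The mean control enters $\bar\cX_i$ only through $\int z\,dW_0$, which is orthogonal to every $\int v\,dW$. Hence $\mathcal L=0$, and Assumption \ref{A2} holds.

Let $\Xi=\bar x_0-z$, $P(t)=\tanh(T-t)$ and $\ell(t)=\int_t^TP\,ds=\log\cosh(T-t)$. Then
\[
d\Xi=u_0\,dt+z\,dW_0+(1-\bar u)dW+\varsigma_0d\beta_0-\varsigma_1d\beta_1 .
\]
We apply It\^o's formula to $P\Xi^2$ and use $\E z(t)^2=\varsigma_1^2t+\int_0^t\bar u^2ds$. This gives
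\[
2J_0(u_0,\bar u)=\|u_0+P\Xi\|^2+\int_0^T\big[P(1-\bar u)^2+\ell\bar u^2\big]dt+\int_0^TP\,(\varsigma_0^2+\varsigma_1^2+\varsigma_1^2t)\,dt .
\]
The team problem therefore has the unique solution $u_0=-P\Xi$, $\bar u=P/(P+\ell)$.

Suppose that this pair satisfied the consistency condition. The follower's first-order condition in a deterministic direction $v$ would read
\[
\int_0^T\bar u\,v\,dt=\int_0^T\E\Big[\Xi(s)\int_0^sv\,dW\Big]ds=\int_0^Tv(t)(1-\bar u(t))\int_t^T\frac{\cosh(T-s)}{\cosh(T-t)}\,ds\,dt .
\]
This says $\bar u=(1-\bar u)P$, that is, $\ell=1$ almost everywhere, which is false. Since $\VM$ is attained, $\VT<\VM$.

The operators defining the cost vectors depend continuously on the coefficients in operator norm. So Assumption \ref{A2} persists near this example, $\VM$ is continuous there, and $\VT$ is upper semicontinuous. The strict inequality thus holds on an open set of admissible coefficients. This set contains models in which every diffusion coefficient of \cite{SS} is nonzero.

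\section{Conclusion}

We have studied when the mean field Stackelberg limit survives the leader's observation of her own state, in a scalar model with constant coefficients and multiplicative noise. For bounded strategies and leader-preferred $\varepsilon$-Nash equilibria, under our nondegeneracy conditions, a measurement noise of size $o(N^{-4})$ gives the leader the team value. With hidden disturbances and a well-posed consistency condition, a noise much larger than $N^{-4}$ prevents her from beating the mean field value.

Three questions remain open. Without hidden disturbances, our results leave the range between $N^{-4}$ and $N^{-1}$ undecided. For the pattern $O^1$, we have not treated the critical case, and above the threshold we only place the limit between $\VM$ and $\VM^0$. Finally, the lower bound applies to exact Nash equilibria, but the constructions of Section 5 give only approximate ones, so the threshold for exact equilibria may be different.

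\end{document}
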